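# A short proof of Ivanov's second-order necessary conditions for inequality constrained problems with locally Lipschitz data

Claude

*Autonomous unpublished manuscript*

**Abstract** Ivanov (Optim. Lett. 4:597–608, 2010) proved primal and dual second-order necessary conditions for a local minimum under finitely many inequality constraints in a Banach space. The objective and the active constraints are locally Lipschitz, the active constraints are second-order Hadamard differentiable in his sense, and the inactive ones are continuous at the minimizer. We derive both conditions directly from the definitions. Under these hypotheses, for each critical direction, either the objective or one active constraint is stationary and has a nonnegative second-order derivative. This single function makes the primal system inconsistent. For Gâteaux differentiable data it also gives a Fritz John multiplier that is a coordinate vector, without Clarke regularity. The proof uses no subdifferential, mean-value theorem, weak-* compactness, parabolic curve or duality theorem.

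**Keywords** Nonsmooth optimization · Second-order necessary conditions · Hadamard derivative · Fritz John multipliers · Isolated local minimizer

## 1 Introduction

Second-order necessary conditions for constrained problems usually come in two forms, as in Ben-Tal [1]. The primal form says that a certain system of inequalities has no solution, and it is proved by testing optimality along parabolas. The dual form provides multipliers, and it is deduced from the primal one by linear programming duality or a theorem of the alternative.

Ivanov [5] carried out this scheme for locally Lipschitz data and the problem

$$\text{Minimize } f_0(x)\ \text{ subject to } x\in X,\quad f_i(x)\le 0,\quad i=1,\dots,m. \tag{P}$$

Here $X$ is an open subset of a Banach space $\mathbf E$ and $f_i:X\to\mathbf R$. His main result is the primal condition [5, Theorem 1], with its dual form [5, Theorem 2]. The primal proof is a case analysis at the points $\bar x+t_kd_k+\frac12t_k^2z$. It relies on Lebourg's mean-value theorem, the Banach–Alaoglu theorem, and the boundedness and weak-* closedness of the Clarke subdifferential. The dual proof adds a pair of dual linear programs.

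Constantin [3] extended these conditions to constraints that need not be second-order Hadamard differentiable. Xiao, Tuyen, Yao and Wen [8] obtained primal conditions for vector problems with an upper second-order derivative taken along rays. Their Lemma 2.2 estimates the increment along a parabola without a mean-value theorem, but the parabola remains. These extensions cover problems outside the scope of [5], and we do not reprove them. Our comparison of proofs is with [5] and [8]; for [3] we rely on its abstract.

In this paper we show that the theorems of [5] need neither step of the usual scheme. The pigeonhole principle, applied to one sequence that does not involve $z$, selects a function with a nonnegative second-order derivative. One inequality then shows that this function is stationary. Its row of the primal system therefore fails for all $z$ at once, and the multiplier can be written down explicitly. Section 2 contains the whole proof. Section 3 is a supplement on isolated minimizers.

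The ingredients have precedents. It is classical that the objective and the active constraints cannot all decrease near a minimizer (see, for instance, [6, Lemma 6]). The first-order estimate in our first step appears in [8, Lemma 2.1]. Closest to our second step is Ivanov's later observation [6, Section 2] that Ginchev's related derivative [4] equals $-\infty$ for a twice Fréchet differentiable function with nonzero gradient. Second subderivatives carry similar first-order information [7, Chapter 13]. What we add is a Lipschitz version of that observation and its use in place of parabolas and duality. None of these results is assumed below.

We now fix the notation. The derivatives and critical directions are those of [5], as is the convention $0\cdot(\pm\infty)=0$. Let $f:X\to\mathbf R$ be locally Lipschitz, $x\in X$ and $d\in\mathbf E$.

**Definition 1** [2] The Clarke derivative of $f$ is

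$$f^0(x,d)=\limsup_{(t,y)\to(+0,x)}\frac{f(y+td)-f(y)}{t}.$$

The function is *regular* at $x$ if $(f(x+td)-f(x))/t\to f^0(x,d)$ as $t\to+0$, for every $d$.

**Definition 2** [5] The lower second-order derivative of $f$ is

$$f''_-(x,d)=\liminf_{(t,u)\to(+0,d)}2t^{-2}\bigl(f(x+tu)-f(x)-tf^0(x,d)\bigr), \tag{1}$$

where $u\to d$ in norm. If the quotient in (1) has a limit in $[-\infty,+\infty]$, that limit is written $f''(x,d)$, and $f$ is *second-order Hadamard differentiable* at $x$ in direction $d$.

Note that the term subtracted in (1) contains the fixed direction $d$, while $u$ ranges over a whole neighbourhood of $d$. The proof rests on this feature.

**Definition 3** We call $f$ *stationary* at $x$ if

$$\liminf_{t\to+0}\frac{f(x+tz)-f(x)}{t}\ge0\quad\text{for all } z\in\mathbf E. \tag{2}$$

Taking $y=x$ in Definition 1 shows that (2) implies $f^0(x,z)\ge0$ for all $z$. If $f$ has a Gâteaux derivative $\nabla f(x)$, then (2) for $z$ and $-z$ gives $\nabla f(x)=0$.

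**Definition 4** For a feasible point $\bar x$, let $I(\bar x)=\{i\in\{1,\dots,m\}\mid f_i(\bar x)=0\}$. A direction $d$ is *critical* if $f_i^0(\bar x,d)\le0$ for all $i\in\{0\}\cup I(\bar x)$. For such a direction put

$$J(\bar x,d)=\{i\in\{0\}\cup I(\bar x)\mid f_i^0(\bar x,d)=0\}.$$

To treat the objective and the constraints together, we write

$$D_0(d)=(f_0)''_-(\bar x,d),\qquad D_i(d)=f_i''(\bar x,d),\quad i\in I(\bar x).$$

## 2 Conditions for a local minimum

The last assertion of the following theorem is [5, Theorem 1]. We need Hadamard differentiability only in the direction under consideration.

**Theorem 1** (Necessary conditions, primal form) *Let $\bar x$ be a local minimizer of (P). Let $f_i$, $i\in\{0\}\cup I(\bar x)$, be locally Lipschitz, and let the inactive constraints be continuous at $\bar x$. Let $d$ be a critical direction in which every $f_i$, $i\in I(\bar x)$, is second-order Hadamard differentiable at $\bar x$. Then there is $j\in J(\bar x,d)$ such that $D_j(d)\ge0$ and $f_j$ is stationary at $\bar x$. In particular, no $z\in\mathbf E$ satisfies*

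$$f_i^0(\bar x,z)+D_i(d)<0\quad\text{for all } i\in J(\bar x,d). \tag{3}$$

*Proof* $1^0$) *Choice of $j$.* Take $(t_k,d_k)\to(+0,d)$ along which the quotient in (1) for $f_0$ tends to $D_0(d)$. By hypothesis, the quotient for each active constraint $f_i$ tends to $D_i(d)$ along the same sequence.

Put $x_k=\bar x+t_kd_k$. For large $k$ this point lies in $X$ and satisfies the inactive constraints. Since $\bar x$ is a local minimizer, for large $k$ the inequalities $f_i(x_k)<f_i(\bar x)$, $i\in\{0\}\cup I(\bar x)$, cannot all hold. There are finitely many indices, so after passing to a subsequence one index $j\in\{0\}\cup I(\bar x)$ satisfies

$$f_j(x_k)\ge f_j(\bar x)\quad\text{for all } k. \tag{4}$$

If $L$ is a Lipschitz constant of $f_j$ near $\bar x$, then (4) gives $f_j(\bar x+t_kd)-f_j(\bar x)\ge-Lt_k\|d_k-d\|$ for large $k$. Hence $f_j^0(\bar x,d)\ge0$. As $d$ is critical, $f_j^0(\bar x,d)=0$. Thus $j\in J(\bar x,d)$ and

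$$D_j(d)=\lim_{k\to\infty}2t_k^{-2}\bigl(f_j(x_k)-f_j(\bar x)\bigr)\ge0. \tag{5}$$

$2^0$) *Stationarity of $f_j$.* The lower limit (1) for $f_j$ equals $D_j(d)$, so it exceeds $-2$. Hence there is $\delta>0$ such that

$$f_j(\bar x+t(d+z))-f_j(\bar x)\ge-t^2\quad\text{whenever } 0<t<\delta,\ \|z\|<\delta.$$

Fix such a $z$ and put $y=\bar x+tz$. The last inequality can be rewritten as

$$\frac{f_j(\bar x+tz)-f_j(\bar x)}{t}\ \ge\ -t-\frac{f_j(y+td)-f_j(y)}{t}.$$

As $t\to+0$ we have $y\to\bar x$, so the fraction on the right has upper limit at most $f_j^0(\bar x,d)=0$. This proves (2) for $\|z\|<\delta$, and rescaling $t$ gives it for every $z$.

Consequently $f_j^0(\bar x,z)+D_j(d)\ge0$ for all $z$, and (3) has no solution. □

The next theorem contains [5, Theorem 2]. That result also assumes regularity and $D_i(d)<+\infty$ for $i\in J(\bar x,d)$. Neither assumption is needed.

**Theorem 2** (Necessary conditions, dual form) *In addition to the hypotheses of Theorem 1, let $f_i$, $i\in\{0\}\cup I(\bar x)$, be Gâteaux differentiable at $\bar x$. Then there are $\lambda_0,\dots,\lambda_m\ge0$, not all zero, such that*

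$$\lambda_if_i(\bar x)=0,\quad i=1,\dots,m,\qquad \sum_{i\in\{0\}\cup I(\bar x)}\lambda_i\nabla f_i(\bar x)=0,$$

$$\lambda_i\langle\nabla f_i(\bar x),d\rangle=0,\quad i\in\{0\}\cup I(\bar x),\qquad \sum_{i\in\{0\}\cup I(\bar x)}\lambda_iD_i(d)\ge0.$$

*Proof* The index $j$ of Theorem 1 belongs to $\{0\}\cup I(\bar x)$ and satisfies $\nabla f_j(\bar x)=0$ and $D_j(d)\ge0$. Take $\lambda_j=1$ and $\lambda_i=0$ for $i\ne j$. □

One nonzero multiplier does not suffice for general smooth problems. It suffices here because the differentiability hypothesis of [5] is restrictive. The next example shows that this hypothesis can fail for a linear constraint, and that it cannot be avoided by using lower derivatives for the constraints.

*Example 1* In $\mathbf R^2$ let $f_0(x)=x_1$ and $f_1(x)=-x_1$. The point $\bar x=0$ is a minimizer, $d=(0,1)$ is critical, and $J(\bar x,d)=\{0,1\}$. Neither function is stationary. The quotients in (1) are $2u_1/t$ and $-2u_1/t$. Each has lower limit $-\infty$ and upper limit $+\infty$, so $f_1''(\bar x,d)$ does not exist. If it were replaced by $(f_1)''_-(\bar x,d)$, every $z$ would solve (3).

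## 3 Conditions for an isolated local minimum of order two

The conditions of [5] for isolated minimizers also reduce to statements about one index.

**Definition 5** A feasible point $\bar x$ is an *isolated local minimizer of order two* if, for some $C>0$, all feasible $x$ near $\bar x$ satisfy $f_0(x)\ge f_0(\bar x)+C\|x-\bar x\|^2$.

**Theorem 3** (Necessary conditions, primal form) *In addition to the hypotheses of Theorem 1, let $\bar x$ be an isolated local minimizer of order two and let $d\ne0$. Then the index $j$ of Theorem 1 can be chosen so that either $j\ne0$, or $j=0$ and $D_0(d)>0$. Hence (3) has no solution even when its inequality for $i=0$, if present, is made non-strict.*

*Proof* Consider the points $x_k$ of step $1^0$. For each large $k$, either $f_i(x_k)>0$ for some $i\in I(\bar x)$, or $x_k$ is feasible and

$$f_0(x_k)-f_0(\bar x)\ge Ct_k^2\|d_k\|^2.$$

Pass to a subsequence on which the same alternative holds with the same index $j$, taking $j=0$ for the second alternative. Then (4) holds, and the rest of the proof of Theorem 1 applies. If $j=0$, then (5) gives $D_0(d)\ge2C\|d\|^2>0$. □

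This is [5, Theorem 6] without regularity or Gâteaux differentiability, and with two corrections to the printed statement. First, the constraint rows of system (9) there have $(f_0)^0$ where $(f_i)^0$ is meant. Second, $d=0$ has to be excluded, as the following example shows.

*Example 2* On $\mathbf R$ let $f_0(x)=x^2$ and $f_1(x)=-1$. Then $\bar x=0$ is an isolated local minimizer of order two. For $d=0$ we have $J(\bar x,d)=\{0\}$ and $D_0(d)=0$, so $z=0$ satisfies the non-strict inequality.

For the converse we use the compactness argument of [5, Theorem 4], with the multipliers left out.

**Theorem 4** (Sufficient conditions) *Let $\mathbf E$ be finite-dimensional and $\bar x$ feasible. Let $f_i$, $i\in\{0\}\cup I(\bar x)$, be locally Lipschitz and regular at $\bar x$. Suppose that, for every critical direction $d\neq0$, the active constraints are second-order Hadamard differentiable at $\bar x$ in direction $d$, and $D_j(d)>0$ for some $j\in J(\bar x,d)$. Then $\bar x$ is an isolated local minimizer of order two.*

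*Proof* Otherwise there are feasible points $x_k=\bar x+t_kd_k$, with $t_k\to+0$ and $\|d_k\|=1$, such that

$$f_i(x_k)-f_i(\bar x)\le t_k^2/k,\qquad i\in\{0\}\cup I(\bar x). \tag{6}$$

We may assume that $d_k\to d\ne0$. Regularity and the Lipschitz condition give

$$f_i^0(\bar x,d)=\lim_{k\to\infty}\frac{f_i(x_k)-f_i(\bar x)}{t_k}\le0,\qquad i\in\{0\}\cup I(\bar x),$$

so $d$ is critical. Dividing (6) by $t_k^2/2$ gives $D_i(d)\le0$ for all $i\in J(\bar x,d)$, a contradiction. □

Theorem 4 contains both sufficient conditions of [5] for isolated minimizers, in which the data are also Gâteaux differentiable. The hypothesis of [5, Theorem 5], used only at $z=0$, gives some $j\in J(\bar x,d)$ with $0<D_j(d)\le+\infty$. In [5, Theorem 4], nonnegative multipliers satisfy $\sum\lambda_i\nabla f_i(\bar x)=0$ and $\sum\lambda_iD_i(d)>0$. Evaluating the first sum at the critical direction $d$ gives $\lambda_i=0$ outside $J(\bar x,d)$. The second sum then has a positive term with index in $J(\bar x,d)$.

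## References

1. Ben-Tal, A.: Second-order and related extremality conditions in nonlinear programming. J. Optim. Theory Appl. **31**, 143–165 (1980)
2. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
3. Constantin, E.: Second-order necessary conditions in locally Lipschitz optimization with inequality constraints. Optim. Lett. **9**, 245–261 (2015). doi:10.1007/s11590-014-0725-y
4. Ginchev, I.: Higher-order optimality conditions in nonsmooth optimization. Optimization **51**, 47–72 (2002)
5. Ivanov, V.I.: Second-order optimality conditions for inequality constrained problems with locally Lipschitz data. Optim. Lett. **4**, 597–608 (2010)
6. Ivanov, V.I.: Second-order optimality conditions in cone-constrained vector optimization with arbitrary nondifferentiable functions. arXiv:1411.4382 (2014)
7. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
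8. Xiao, Y.-B., Tuyen, N.V., Yao, J.-C., Wen, C.-F.: Locally Lipschitz vector optimization problems: second-order constraint qualifications, regularity condition and KKT necessary optimality conditions. arXiv:1710.03989 (2017)
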